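# A SHARP CONDITIONING THRESHOLD FOR THE UNCONSTRAINED TWO-DIMENSIONAL DUAL ISOPE ALGORITHM, AND A CONVERGENT VARIANT IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

The dual ISOPE (Integrated System Optimization and Parameter Estimation) algorithm estimates process derivatives from past set-points, and keeps the condition number of their differences at most $a$. For unconstrained problems with two set-points and noise-free measurements, the exact threshold for this parameter is shown to be $a_*=(\sqrt2+\sqrt5)/\sqrt3\simeq2.107$. If the performance function is bounded below, the relevant gradients are Lipschitz continuous and the penalty coefficient exceeds an explicit bound, then the gradient tends to zero from every admissible start if and only if $a\ge a_*$. Estimated derivatives and nonlinear models are covered, and a convergence rate is obtained for $a>a_*$. Examples show that the algorithm can fail in higher dimensions or with an active constraint. For unconstrained problems in any dimension $n$, with $a>2n$ and a large penalty coefficient, a variant with a smaller conditioning set is proved to converge at a rate of the same order.

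**Keywords:** nonlinear optimization, optimizing control, dual algorithm, condition number, convergence rate

## 1. Introduction

The ISOPE method of Roberts (1979) seeks the optimal steady state of a process by repeatedly optimizing an inaccurate model corrected with measurements. The correction involves derivatives of the process outputs, which are expensive to obtain. In the dual algorithm of Brdyś and Tatjewski (1994) they are computed from the set-points already visited. A conditioning constraint on each new set-point keeps this computation well posed. The idea was later taken up in modifier adaptation (Gao and Engell, 2005; Marchetti *et al.*, 2010), see also the survey (Marchetti *et al.*, 2016).

The conditioning constraint is nonconvex and can force uphill moves, so its effect on convergence is not obvious. Tadej and Tatjewski (2001) analyzed the unconstrained two-dimensional case with a linearized performance function and exact derivatives. They stated that the gradient tends to zero if the bound on the condition number satisfies $a>\widetilde a\simeq3.52$ and the penalty coefficient satisfies $\rho>L/(5-\beta_{\max})$. Here $L$ is the Lipschitz constant of the gradient and $\beta_{\max}>1$ depends on $a$. They left open the algorithm with a nonlinear model, higher dimensions and active constraints.

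No later improvement of that theorem seems to have been published. Related guarantees concern different algorithms. The conditions of Bunin *et al.* (2013) assume known gradients. The derivative-free methods in (Conn *et al.*, 2009; Powell, 2012) use trust regions and special steps that repair the geometry of the interpolation points.

In this paper the unconstrained two-dimensional theorem is strengthened in four ways, always for noise-free measurements.

1. The sufficient value $3.52$ is replaced by the exact threshold $a_*\simeq2.107$. Convergence holds at $a_*$ itself. Below it, every run begun at a non-stationary point with a short enough step stalls.
2. Estimated derivatives and nonlinear models are admitted, under Lipschitz conditions and an explicit lower bound on $\rho$.
3. In the setting of the earlier theorem, $\rho>3L/11$ suffices for all $a\ge a_*$, and $\rho>L/4$ suffices for $a\ge\sqrt2+\sqrt3\simeq3.15$.
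4. For $a>a_*$, a gradient of norm at most $\eta$ is reached in $O(\eta^{-2})$ iterations.

The description of the conditioning set by two discs, and the use of an energy containing the last step, are due to Tadej and Tatjewski (2001). The main new tool is a planar map which governs the iterations when the steps are short.

Section 2 formulates the algorithm, Section 3 describes a single step, and Section 4 contains the main theorem. Section 5 shows that neither the restriction to two dimensions nor the absence of constraints can simply be dropped. It also gives a variant for unconstrained problems in any dimension.

## 2. Dual-Type ISOPE Algorithm

The task is to minimize $q(c)=Q(c,F_*(c))$ over $c\in\mathcal C\subseteq\mathbb R^n$. The index $Q$ is known, the process mapping $F_*$ can only be evaluated, and $F(c,\alpha)$ is its model. For $a>1$ put

$$A_{i+1}(v)=[\,v-c_i\ \ \cdots\ \ v-c_{i-n+1}\,],\qquad \mathcal D_i=\{v:\ \operatorname{cond}A_{i+1}(v)\le a\},\tag{1}$$

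where $\operatorname{cond}=\sigma_{\max}/\sigma_{\min}$. The stopping test is omitted below, since the whole sequence is studied.

**Algorithm 1.**

1. Choose an *admissible start*, i.e. points $c_{-n},\dots,c_0\in\mathcal C$ with $\operatorname{cond}A_0(c_0)\le a$. Set $i:=0$.
2. Measure $y_i=F_*(c_i)$ and choose $\alpha_i$ with $F(c_i,\alpha_i)=y_i$. Let $G_i$ be the Jacobian of the affine map interpolating $F_*$ at $c_{i-n},\dots,c_i$.
3. Let $c_{i+1}$ be any global solution of
$$\text{minimize }\ \phi_i(v)+\rho\|v-c_i\|^2\quad\text{subject to }\ v\in\mathcal C\cap\mathcal D_i.\tag{2}$$
Increase $i$ and return to Step 2.

The ISOPED algorithm uses

$$\phi_i(v)=Q\big(v,F(v,\alpha_i)\big)-Q'_y(c_i,y_i)\big[F'_c(c_i,\alpha_i)-G_i\big]v.\tag{3}$$

The ISOPEDL algorithm uses the linearization of (3) at $c_i$.

Until Section 5, $n=2$ and $\mathcal C=\mathbb R^2$. Write

$$s_i=c_i-c_{i-1},\qquad d_i=\|s_i\|,\qquad p_i=-\frac{\nabla q(c_i)}{2\rho},\qquad \pi_i=\|p_i\|,\qquad x_+=\max(x,0).$$

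The following assumptions will be used.

**(A1)** $q$ is bounded below.

**(A2)** $\nabla q$ is Lipschitz continuous with constant $L>0$.

**(A3)** Each $\phi_i$ is continuously differentiable, and $\|\nabla\phi_i(v)-\nabla q(c_i)\|\le Kd_i$ on the convex hull of $\mathcal D_i$.

ISOPEDL with exact derivatives is the case $K=0$. For the algorithms as stated above, (A3) will be derived from a condition on the process and the model.

**(P)** $Q$, $F_*$ and $F(\cdot,\alpha)$ are continuously differentiable. For every $c$, the scalar function $Q'_y(c,F_*(c))F_*(\cdot)$ has a $\Lambda$-Lipschitz gradient. For every $\alpha$ that Step 2 can produce, $Q(\cdot,F(\cdot,\alpha))$ has an $M$-Lipschitz gradient.

For ISOPEDL the last requirement is dropped and $M=0$.

## 3. Geometric Properties of a Conditioned Step

Let $J$ be the rotation by a right angle, and let

$$h=\frac{a^2+1}{2a},\qquad r=\frac{a^2-1}{2a},\qquad l=\sqrt{h^2+1}=\sqrt{r^2+2},\qquad \varepsilon=\frac K{2\rho}.$$

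For a nonzero $2\times2$ matrix, with $\|\cdot\|_F$ the Frobenius norm,

$$\operatorname{cond}A\le a\iff\|A\|_F^2\le2h|\det A|.\tag{4}$$

Consequently $\mathcal D_i-c_i$ is the union of two discs of radius $rd_i/2$ with centres $(-s_i\pm hJs_i)/2$ (Tadej and Tatjewski, 2001, Corollary 1). In particular,

$$\tfrac12(l-r)d_i\le d_{i+1}\le\tfrac12(l+r)d_i.\tag{5}$$

In the two-dimensional analysis, $C$ and the constants in $O(\cdot)$ depend only on $a$ and on an upper bound for $(L+K)/\rho$. They may change from line to line. By (A2) and (5), $\|p_{i+1}-p_i\|\le Cd_i$.

The first proposition is a form of the standard error estimate for linear interpolation, cf. (Conn *et al.*, 2009).

**Proposition 1.** *Condition (P) implies (A3) with $K=\frac54h\Lambda+\frac12(l+r)M$.*

*Proof.* By (3), $e=\nabla\phi_i(c_i)-\nabla q(c_i)$ is the error of the interpolated gradient of $Q'_y(c_i,y_i)F_*(\cdot)$ at $c_i$. Let the columns of $A=A_i(c_i)$ have lengths $x=d_i$ and $y$. The components of $A^Te$ are bounded in modulus by $\Lambda x^2/2$ and $\Lambda y^2/2$. Cramer's rule, (4) and $xy\le x^2+y^2/4$ give

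$$\|e\|\le\frac{\Lambda xy(x+y)}{2|\det A|}\le h\Lambda x\,\frac{y(x+y)}{x^2+y^2}\le\frac54h\Lambda d_i.$$

Finally, $\nabla\phi_i$ is $M$-Lipschitz, and the convex hull of $\mathcal D_i$ lies within distance $(l+r)d_i/2$ of $c_i$. ■

If ISOPEDL interpolates the values of $q$ directly, the same proof gives $K=\frac54hL$.

**Proposition 2.** *Assume (A3). Let $o=(-s_i+h\nu)/2$, where $\nu=\pm Js_i$, be the centre of the disc containing $t=s_{i+1}$. There exist $\widetilde p$ and $k\ge0$, with $k=0$ unless $\|t-o\|=rd_i/2$, such that*

$$\widetilde p=t+k(t-o),\qquad\|\widetilde p-p_i\|\le\varepsilon d_i,\qquad p_i^T\nu\ge-\varepsilon d_i^2.\tag{6}$$

*Proof.* Put $\widetilde p=-\nabla\phi_i(c_{i+1})/(2\rho)$. The first relation is the optimality condition for (2) on the disc, and the second follows from (A3).

The mirror image of $c_{i+1}$ in the line through $c_{i-1}$ and $c_i$ is $c_{i+1}-\tau\nu$, where $\tau>0$ because $h>r$. It belongs to $\mathcal D_i$ and is equally far from $c_i$, so $\phi_i(c_{i+1})\le\phi_i(c_{i+1}-\tau\nu)$. Hence $\nabla\phi_i(v)^T\nu\le0$ at some intermediate point $v$, and (A3) gives the third relation. ■

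The position of the last step relative to the gradient is recorded by

$$X_i=p_i^Ts_i,\qquad Y_i=|p_i^TJs_i|,\qquad Z_i=\sqrt{X_i^2+Y_i^2}=\pi_id_i.$$

On the half-plane $Y\ge0$ define

$$T(X,Y)=\tfrac12\big(hY-X+rZ,\ |hX+Y|\big),\qquad Z=\sqrt{X^2+Y^2}.$$

**Proposition 3.** *Under (A2) and (A3),*

$$(X_{i+1},Y_{i+1})=T(X_i,Y_i)+O(d_i^2).\tag{7}$$

*Proof.* If $p_i=0$, or if $k=0$ in (6), then $\pi_i=O(d_i)$ and both sides are $O(d_i^2)$. Otherwise $t-o$ has length $rd_i/2$ and the direction of $\widetilde p-o=p_i+O(d_i)$. Since $\big\|x/\|x\|-p_i/\pi_i\big\|\le2\|x-p_i\|/\pi_i$ for $x\ne0$, it follows that

$$t=\tfrac12\big(-s_i+h\nu+rd_ip_i/\pi_i\big)+O(d_i^2/\pi_i).$$

Therefore

$$p_i^Tt=\tfrac12(h\,p_i^T\nu-X_i+rZ_i)+O(d_i^2),\qquad|p_i^TJt|=\tfrac12|hX_i+p_i^T\nu|+O(d_i^2).$$

Now $p_i^T\nu=\pm Y_i$, so (6) gives $|p_i^T\nu-Y_i|\le2\varepsilon d_i^2$. Replacing $p_i$ by $p_{i+1}$ on the left-hand sides changes them by $O(d_i^2)$. ■

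Since $a=h+r$, the value $a_*=(\sqrt2+\sqrt5)/\sqrt3$ is characterized by each of the equalities $h^2=5/3$, $r^2=2/3$ and $l=2r$. The last one says that each disc is seen from $c_i$ at an angle of $60^\circ$. At this value $T$ ceases to be contracting.

**Proposition 4.**

(i) *Let $a\ge a_*$ and $W=X+4hY/l^2$. There is $\delta\ge0$, positive if $a>a_*$, such that*
$$W\circ T\ge W+\delta Z,\qquad W\circ T\ge rZ/3.$$

(ii) *Let $1<a<a_*$ and $V=\sqrt{3Z^2-X_+^2}$. There is $\vartheta<1$ such that $V\circ T\le\vartheta V$.*

*Proof.* (i) Dropping the modulus in $T$ and using $|X+hY|\le lZ$ yields

$$2(W\circ T-W)\ge rZ+\frac{h^2-3}{l^2}(X+hY)\ge\Big(r-\frac{|h^2-3|}{l}\Big)Z=:2\delta Z.$$

The sign of $\delta$ is that of $r^2l^2-(h^2-3)^2=6h^2-10$, which proves the first claim. The second follows by adding $W\circ T\ge W\ge X$ and $2W\circ T\ge rZ-X$.

(ii) By homogeneity and compactness, it suffices to prove $V\circ T<V$ for $Z=1$. Put $\xi=hY-X$, so that $(hX+Y)^2=l^2-\xi^2$.

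If $\xi<-r$, then $4\|T\|^2=l^2+r^2+2r\xi<2$. Hence $(V\circ T)^2<3/2<V^2$.

If $\xi\ge-r$, then $4(V\circ T)^2=2(\xi+r)^2+3(l^2-\xi^2)$. Both $\xi$ and $\xi+2X$ are at most $l$, so $2X_+\le l-\xi$ and $4V^2\ge12-(l-\xi)^2$. Subtracting and using $12=6(l^2-r^2)$ gives

$$4V^2-4(V\circ T)^2\ge2(l-2r)(l+2r+\xi)\ge2(l-2r)(l+r)>0.\qquad■$$

## 4. Convergence Analysis

The condition on $\rho$ involves the number

$$\mu=\max_{0\le\theta<1}\ \theta^2\Big(2-\frac{r^2}{1-\theta}\Big).$$

Clearly $0\le\mu<2$, and $\mu=0$ when $r^2\ge2$, i.e. $a\ge\sqrt2+\sqrt3$. Moreover, $\mu\le1/6$ for $a\ge a_*$, because at $r^2=2/3$ this inequality reduces to $(2\theta-1)^2(3\theta+1)\ge0$. Assume

**(A4)** $\Gamma:=(4-2\mu)\rho-L-14K>0$.

Thus (A4) holds if $a\ge a_*$ and $\rho>\frac3{11}(L+14K)$. It also holds if $a\ge\sqrt2+\sqrt3$ and $\rho>\frac14(L+14K)$. Put

$$\Delta=q(c_0)-\inf q+\rho d_0^2.$$

**Theorem 1.** *Let $n=2$, $\mathcal C=\mathbb R^2$ and $a>1$. Under (A1)–(A4),*

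$$\sum_{i\ge0}\|c_i-c_{i-1}\|^2\le8\Delta/\Gamma.$$

*Proof.* See the Appendix. ■

Square summability of the steps, previously established for $a>\widehat a\simeq3.11$, therefore needs no threshold. Stationarity does.

**Theorem 2.** *Let $n=2$ and $\mathcal C=\mathbb R^2$, and assume (A1)–(A3).*

(a) *If $a\ge a_*$ and (A4) holds, then $\nabla q(c_i)\to0$ for every admissible start.*

(b) *If $a>a_*$ and (A4) holds, there are $C=C(a)$ and $i_0\le C\log(2+\pi_0/d_0)$ such that*

$$\|\nabla q(c_i)\|\le C\rho d_i\quad(i\ge i_0),\qquad\sum_{i\ge i_0}\|\nabla q(c_i)\|^2\le\frac{C\rho^2\Delta}{\Gamma}.\tag{8}$$

(c) *Let $1<a<a_*$ and let $\rho>0$ be arbitrary. There is $\kappa>0$, depending only on $a$ and $(L+K)/\rho$, such that every admissible start with $d_0\le\kappa\pi_0$ yields a sequence converging to a point $\bar c$ with*
$$\|\nabla q(\bar c)\|\ge\tfrac12\|\nabla q(c_0)\|>0.$$

*Proof.* See the Appendix. ■

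By Proposition 1, the theorem applies under (P) to both ISOPED and ISOPEDL with estimated derivatives. An admissible start remains admissible when shrunk towards $c_0$. Part (c) thus shows that $a_*$ cannot be lowered for *any* nonconstant $q$ satisfying the assumptions. The value of $a_*$ agrees with the simulations of Tadej and Tatjewski (2001), which reached the optimum for $a=3$ and missed it for $a=2$.

By (8), a point with $\|\nabla q\|\le\eta$ is found within $i_0+C\rho^2\Delta/(\Gamma\eta^2)$ iterations, each using one measurement. Under the Polyak–Łojasiewicz inequality (Polyak, 1963), which holds for strongly convex functions, the convergence is geometric.

**Corollary 1.** *In Theorem 2(b), suppose that $\|\nabla q\|^2\ge m(q-\inf q)$ for some $m>0$. Then $c_i$ converges R-linearly to a global minimizer.*

*Proof.* Let $\Sigma_i=\sum_{j\ge i}d_j^2$, and apply Theorem 1 to the run starting at $i\ge i_0$. By (8), $\Sigma_i\le C'd_i^2=C'(\Sigma_i-\Sigma_{i+1})$ with $C'$ independent of $i$. Hence $\Sigma_i$ and $d_i$ decay geometrically. The limit of $c_i$ is stationary, and so it is a global minimizer. ■

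## 5. Higher Dimensions and Active Constraints

Two examples show that Theorem 2 does not extend unchanged.

**Proposition 5.** *Let $n\ge3$, $\mathcal C=\mathbb R^n$, $a\ge\sqrt n$ and $\rho,L>0$. There are a function $q$ satisfying (A1), (A2) and an admissible start for which ISOPEDL makes one step, after which $\mathcal D_1=\emptyset$.*

*Proof.* Let $u_1,\dots,u_n$ be the coordinate vectors. Take $c_0=-u_1$, $c_{1-j}=-au_j$ for $2\le j\le n$, and $c_{-n}=c_0-au$, where $u$ is a unit vector orthogonal to $au_j-u_1$ for $2\le j\le n$. The squared singular values of $A_0(c_0)$ are $a^2$ and $a^2+n-1$, so the start is admissible.

Let $Q(c,y)=y$. Let $q=F_*$ be affine with gradient $-2\rho u_1$ on a ball around these points, and let it level off slowly outside the ball. The unconstrained solution of (2) is $0$, and $A_1(0)=\operatorname{diag}(1,a,\dots,a)$. Hence $c_1=0$. For any $v$, applying $A_2(v)$ to $u_3-u_2$ and $u_2-u_1$ gives

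$$\operatorname{cond}A_2(v)\ge\frac{\|c_0-c_{-1}\|}{\|c_1-c_0\|}=\sqrt{a^2+1}>a.\qquad■$$

**Proposition 6.** *Let $a>1+\sqrt2$, $\rho>0$, $\mathcal C=[-1,1]\times[0,1]$ and $\phi_i(c)=q(c)=c_{(2)}-\tau c_{(1)}$. Start from $c_{-2}=(0,\tau^2)$, $c_{-1}=(-\tau^2,0)$, $c_0=0$. For all small $\tau>0$, the iterates converge to a point within $O(\tau^2)$ of the origin, although the only Kuhn–Tucker point is $(1,0)$.*

*Proof.* Here constants depend on $a$ and $\rho$. Suppose that $c_{i-1}$ and $c_i$ lie on the horizontal axis, $\|c_i\|\le1/2$ and $d_i\le\tau^2$. During the next three steps only the lower side of $\mathcal C$ matters, and the objective in (2) has gradient $(-\tau,1)+O(\tau^2)$.

Translate, rescale and, if necessary, reflect so that $c_{i-1}=(-1,0)$ and $c_i=(1,0)$. As $\tau\to0$, the point $c_{i+1}$ tends uniformly to the lowest point $(0,1/a)$ of the upper disc.

Suppose that, in the limit, one disc of a later step crosses the axis and neither is tangent to it. For small $\tau$, the solution of (2) is then an endpoint of a chord on the axis. Indeed, a disc missing the axis is infeasible or too high. A point of a crossing disc above the axis is improved by moving towards the lowest point of that disc. Along the axis the objective is strictly monotone.

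Put $\zeta=a^{-2}$. By (4), the point $(x+z,0)$ lies in the conditioning set of $(0,1/a)$ and $(x,0)$ exactly when

$$2z^2+2xz+x^2+\zeta\le(1+\zeta)|z|.$$

The two signs of $z$ correspond to the two discs, with discriminants $(1+\zeta\pm2x)^2-8(x^2+\zeta)$. Three values of $x$ occur.

- For $x=1$ the discriminants have opposite signs, and the chord is $[0,(1-\zeta)/2]$. Thus $c_{i+2}$ lies on the axis near one of its endpoints.
- For $x=0$ both equal $(1+\zeta)^2-8\zeta$, which is positive because $a>1+\sqrt2$.
- For $x=(1-\zeta)/2$ they are $4-2(1+\zeta)^2>0$ and $4\zeta^2-2(1+\zeta)^2<0$.

In the last two cases the chords satisfy $|z|<(1+\zeta+2x)/2\le1$. So for small $\tau$, both $c_{i+2}$ and $c_{i+3}$ lie on the axis and $d_{i+3}\le d_i/2$. By induction, the whole path has length $O(\tau^2)$. ■

The failure in Proposition 5 can be avoided by conditioning weighted consecutive steps. Uniform independence of consecutive steps is a classical requirement in secant methods (Ortega and Rheinboldt, 1970). The weights introduced here allow short steps to grow. For $a>2n$, choose $b>1$ and $\gamma>1$ such that

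$$n\gamma^{2n}<b^2+n-1,\qquad 2nb\gamma^{n-1}\le a.\tag{9}$$

Any $b\in(1,a/(2n))$ will do, with $\gamma$ close enough to $1$. Define

$$S_i=[\,s_i\ \ \gamma s_{i-1}\ \cdots\ \gamma^{n-1}s_{i-n+1}\,]=[\,B_i\ \ w_i\,],\qquad\mathcal D_i^\circ=\{c_i+t:\ \operatorname{cond}[\,t\ \ \gamma B_i\,]\le b\},$$

where $w_i$ is the last column of $S_i$.

**Algorithm 2.** Start with $\operatorname{cond}S_0\le b$, and perform Algorithm 1 with $\mathcal D_i^\circ$ in place of $\mathcal D_i$.

Let $U$ be the upper triangular matrix of ones, so that $\|U\|\le n$ and $\|U^{-1}\|\le2$. Then

$$A_{i+1}(c_i+t)=[\,t\ \ \gamma B_i\,]\operatorname{diag}(1,\gamma^{-1},\dots,\gamma^{1-n})\,U.$$

By (9), $\mathcal D_i^\circ\subseteq\mathcal D_i$. Algorithm 2 therefore respects the original conditioning constraint, and it still uses one measurement per iteration.

For this algorithm, redefine $d_i=\|S_i\|_F$, also in $\Delta$, and read (A3) with $\mathcal D_i^\circ$. Constants $C$ now depend only on $n$, $b$ and $\gamma$. Condition (P) implies (A3) with $K\le C(\Lambda+M)$. Indeed, the residual $A^Te$ in the proof of Proposition 1 has norm at most $C\Lambda d_i^2$, while $\|A^{-1}\|\le C/d_i$, and $\|v-c_i\|\le b\gamma d_i$ on $\mathcal D_i^\circ$.

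**Theorem 3.** *Let $n\ge2$ and $\mathcal C=\mathbb R^n$, and assume (9) and (A1)–(A3). Every iteration of Algorithm 2 is well defined. There is $C=C(n,b,\gamma)$ such that, if $\rho\ge C(L+K)$, then*

$$\sum_{i\ge0}d_i^2\le\frac{C\Delta}\rho,\qquad\sum_{i\ge i_0}\|\nabla q(c_i)\|^2\le C\rho\Delta$$

*for some $i_0\le C\log(2+\pi_0/d_0)$.*

*Proof.* See the Appendix. ■

## 6. Conclusions

For smooth unconstrained problems with two set-points and a sufficiently large penalty coefficient, the dual ISOPE algorithm approaches stationarity from every admissible start exactly when $a\ge(\sqrt2+\sqrt5)/\sqrt3$. Estimation of the derivatives and nonlinearity of the model enter the bound on $\rho$, but they leave this threshold unchanged. In higher dimensions the original conditioning set can become empty, and Algorithm 2 removes this defect for $a>2n$.

The bounds on $\rho$ and the condition $a>2n$ are not claimed to be optimal. Measurement noise has not been considered. Proposition 6 shows that a general guarantee with active constraints requires a modification of the algorithm, which is not given here.

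## Appendix

**Proof of Theorem 1.** Put $\bar L=L/(2\rho)$. By (A4), $\bar L<2$ and $\varepsilon<1/7$. Define $e_{-1}=0$ and, for $i\ge0$,

$$e_i=p_i-s_{i+1},\qquad\omega_i=(e_{i-1}^Ts_i)_++\tfrac18\|p_i+s_i-e_{i-1}\|^2.$$

*Step 1. The loss caused by the conditioning constraint.* The claim is

$$(-e_i^Ts_{i+1})_+\le\omega_i+\Big(\frac\mu4+3\varepsilon\Big)d_i^2+\frac\varepsilon2d_{i+1}^2.\tag{10}$$

Use the notation of Proposition 2, and write $p=p_i$ and $z=e_{i-1}$. Both (6) and (10) are preserved when all vectors undergo a common scaling or orthogonal transformation. So take $s_i=(2,0)$ and $o=(-1,h)$. Then $\|\widetilde p-p\|\le2\varepsilon$ and $\widetilde p_{(2)}\ge-4\varepsilon$.

Suppose that $D=(t-\widetilde p)^Tt$ is positive. Then $k>0$, $\|t-o\|=r$ and $D=k(2-\|t\|^2)/2$, whence $\|t\|<\sqrt2$. With $\theta=k/(1+k)$ one has $t=(1-\theta)\widetilde p+\theta o$, and therefore $\theta h\le\sqrt2+4\varepsilon<2$. Since $k(t-o)=\theta(\widetilde p-o)$,

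$$\begin{aligned}D&=-kr^2-\theta(\widetilde p-o)^To=\theta(\widetilde p_{(1)}+2)-\theta h\widetilde p_{(2)}-\frac{r^2\theta^2}{1-\theta}\\&\le\theta(p_{(1)}+2)-\frac{r^2\theta^2}{1-\theta}+10\varepsilon.\end{aligned}$$

The inequality $\theta x\le x^2/8+2\theta^2$ gives

$$\theta(p_{(1)}+2)=\theta z_{(1)}+\theta(p_{(1)}+2-z_{(1)})\le\omega_i+2\theta^2.$$

Hence $D\le\omega_i+\mu+10\varepsilon$, which is also true if $D\le0$. In the original scale this reads $D\le\omega_i+(\mu+10\varepsilon)d_i^2/4$. Finally,

$$-e_i^Tt=D+(\widetilde p-p)^Tt\le D+\frac\varepsilon2(d_i^2+d_{i+1}^2).$$

This proves (10), since its right-hand side is nonnegative.

*Step 2. The energy.* A function with an $L$-Lipschitz gradient satisfies (Taylor *et al.*, 2017)

$$q(y)-q(x)\le\tfrac12\big(\nabla q(x)+\nabla q(y)\big)^T(y-x)+\frac L4\|y-x\|^2-\frac1{4L}\|\nabla q(y)-\nabla q(x)\|^2.$$

This is the usual lower bound for a convex function with a $2L$-Lipschitz gradient, applied to $\frac L2\|\cdot\|^2-q$. Taking $x=c_i$, $y=c_{i+1}$ and using $\bar L<2$ gives

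$$\begin{aligned}\frac{q(c_i)-q(c_{i+1})}{2\rho}&\ge\tfrac12(p_i+p_{i+1})^Tt-\frac{\bar L}4\|t\|^2+\tfrac18\|p_{i+1}-p_i\|^2\\&=e_i^Tt+\tfrac18\|p_{i+1}+t-e_i\|^2+\frac{2-\bar L}4\|t\|^2\\&=\omega_{i+1}-(-e_i^Tt)_++\frac{2-\bar L}4d_{i+1}^2.\end{aligned}$$

Let $\beta=(2-\bar L-2\varepsilon)/4\in(0,1/2)$ and $\mathcal E_i=q(c_i)+2\rho(\omega_i+\beta d_i^2)$. By (10),

$$\mathcal E_i-\mathcal E_{i+1}\ge2\rho\Big(\beta-\frac\mu4-3\varepsilon\Big)d_i^2=\frac\Gamma4d_i^2.$$

Clearly $\mathcal E_i\ge\inf q$. The standard bound $\|\nabla q(c_0)\|^2\le2L(q(c_0)-\inf q)$ and $L<4\rho$ give

$$2\rho\omega_0\le\tfrac\rho2(\pi_0^2+d_0^2)\le q(c_0)-\inf q+\tfrac\rho2d_0^2.$$

Thus $\mathcal E_0-\inf q\le2\Delta$, and summation completes the proof. ■

The next lemma serves both remaining theorems.

**Lemma 1.** *Let $H\ge1$ and $\delta\ge0$. Let real sequences $\pi_i\ge0$, $d_i>0$ and $W_i$ satisfy, for $i\ge0$,*

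$$d_i/H\le d_{i+1}\le Hd_i,\qquad|\pi_{i+1}-\pi_i|\le Hd_i,$$

$$\pi_id_i/H-Hd_i^2\le W_i\le H\pi_id_i,\qquad W_{i+1}\ge W_i+\delta\pi_id_i-Hd_i^2.$$

(i) *If $\sum(\pi_id_i+d_i^2)<\infty$, then $\pi_i\to0$.*

(ii) *If $\delta>0$, there are $H'=H'(H,\delta)$ and $i_0\le H'\log(2+\pi_0/d_0)$ such that $\pi_i\le H'd_i$ for $i\ge i_0$.*

*Proof.* (i) The differences $|\pi_{i+1}^2-\pi_i^2|$ are summable, so $\pi_i$ has a finite limit. Suppose that it is positive. Then $\sum d_i<\infty$. Since $W_i\to0$, the recursion gives $W_i\le H\sum_{j\ge i}d_j^2$, and so

$$\pi_id_i\le2H^2\sum_{j\ge i}d_j^2.$$

There are arbitrarily large $i$ with $d_i=\max_{j\ge i}d_j$. For these, $\pi_i\le2H^2\sum_{j\ge i}d_j$. The right-hand side tends to zero, a contradiction.

(ii) Put $R_i=\pi_i/d_i$. Choose $R\ge\max(2H^2,2H/\delta)$ so large that

$$\vartheta=\frac{(1+H/R)^2}{1+\delta/(2H)}<1.$$

If $R_i\ge R$, then

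$$\frac{\pi_id_i}{2H}\le W_i\le H\pi_id_i,\qquad W_{i+1}\ge\Big(1+\frac\delta{2H}\Big)W_i,\qquad\frac{\pi_{i+1}^2}{W_{i+1}}\le\vartheta\,\frac{\pi_i^2}{W_i}.$$

Hence $R_i\le2H^2\vartheta^{i-j}R_j$ whenever $R_j,\dots,R_i$ are all at least $R$. It follows that $R_{i_0}<R$ for some $i_0$ of the stated size. Any later maximal block of indices with $R_i\ge R$ begins with $R_j\le H(R+H)$. Thus $R_i\le2H^3(R+H)$ for all $i\ge i_0$. ■

**Proof of Theorem 2.** *Parts (a) and (b).* Under (A4), $(L+K)/\rho<4$, so all constants depend only on $a$. Let $W_i=W(X_i,Y_i)$. Propositions 3 and 4(i), together with (5), give

$$W_{i+1}\ge W_i+\delta Z_i-Cd_i^2,\qquad W_{i+1}\ge\frac r3Z_i-Cd_i^2\ge\frac{Z_{i+1}}C-Cd_{i+1}^2.$$

Also $W_i\le CZ_i$. The hypotheses of Lemma 1 therefore hold from the index $1$ on. Since $\pi_1/d_1\le C(1+\pi_0/d_0)$, Lemma 1(ii) and Theorem 1 prove (b).

For (a), the first component of (7) and (A2) give

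$$rZ_i\le2X_{i+1}+X_i+Cd_i^2,\qquad X_i\le\frac{q(c_{i-1})-q(c_i)}{2\rho}+Cd_i^2.$$

Summing, and using (A1) and Theorem 1, shows that $\sum\pi_id_i<\infty$. Lemma 1(i) now applies, including the case $a=a_*$, where $\delta=0$.

*Part (c).* The function $V$ is Lipschitz continuous, being the norm of $(\sqrt2X_+,\sqrt3(-X)_+,\sqrt3Y)$. Moreover, $Z\le V\le2Z$. By Propositions 3 and 4(ii), there is a constant $C_1$ such that $V_i=V(X_i,Y_i)$ satisfies

$$V_{i+1}\le\vartheta V_i+C_1d_i^2,\qquad|\pi_{i+1}-\pi_i|\le C_1d_i.$$

Put $\vartheta_1=(1+\vartheta)/2$ and $\kappa=(1-\vartheta_1)/(8C_1)$. Suppose inductively that $\pi_j\ge\pi_0/2$ and $V_j\le\vartheta_1^jV_0$ for $j\le i$. Then $d_j\le2V_j/\pi_0\le4\vartheta_1^jd_0$ for these $j$, and so

$$V_{i+1}\le\Big(\vartheta+\frac{8C_1d_0}{\pi_0}\Big)V_i\le\vartheta_1V_i,\qquad\pi_{i+1}\ge\pi_0-\frac{4C_1d_0}{1-\vartheta_1}\ge\frac{\pi_0}2.$$

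This completes the induction. The steps are summable, so $c_i$ converges, and the bound on the gradient passes to the limit. ■

**Proof of Theorem 3.** In this proof put $\varepsilon=(L+K)/(2\rho)$.

*Step 1. Feasible steps.* Suppose that $\operatorname{cond}S_i\le b$, and put $m_i=\sigma_{\max}(S_i)/b$. The set of feasible steps $\mathcal D_i^\circ-c_i$ is compact and symmetric about zero. It contains $\pm\gamma w_i$, since these reproduce $\gamma S_i$ up to the order and signs of the columns. It also contains a vector of length $\gamma m_i$ orthogonal to the columns of $B_i$, since the singular values of $B_i$ lie in $[m_i,bm_i]$.

Thus $s_{i+1}$ exists, and $S_{i+1}=[\,s_{i+1}\ \ \gamma B_i\,]$ has condition number at most $b$. By induction, the algorithm is well defined.

From now on let $\varepsilon\le1$. All singular values and column lengths of $S_i$ lie in $[d_i/(b\sqrt n),d_i]$, and $\gamma s_i$ is a column of $S_{i+1}$. Hence

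$$d_i/C\le d_{i+j}\le Cd_i,\qquad\|p_{i+j}-p_i\|\le C\varepsilon d_i\qquad(0\le j\le n).\tag{11}$$

For every feasible step $t$, optimality, (A3) and the mean value theorem give

$$\|s_{i+1}\|^2-\|t\|^2\le2p_i^T(s_{i+1}-t)+2\varepsilon d_i\|s_{i+1}-t\|.\tag{12}$$

*Step 2. Long steps shrink.* By (12), $\|s_{i+1}\|\le\|t\|+2(\pi_i+\varepsilon d_i)$. The orthogonal choice of $t$ gives

$$m_{i+1}\le\sigma_{\min}(S_{i+1})\le\|s_{i+1}\|\le\gamma m_i+2(\pi_i+\varepsilon d_i).$$

Iterating and using (11), each column $\gamma^{n-j}s_{i+j}$ of $S_{i+n}$ has length at most $\gamma^nm_i+C(\pi_i+\varepsilon d_i)$. Since $d_i^2\ge(b^2+n-1)m_i^2$,

$$d_{i+n}\le\vartheta d_i+C(\pi_i+\varepsilon d_i),\qquad\vartheta^2=\frac{n\gamma^{2n}}{b^2+n-1}<1.$$

Multiply by $2d_{i+n}$, and use (11) and $2\vartheta d_id_{i+n}\le\vartheta^2d_i^2+d_{i+n}^2$. The result is

$$d_{i+n}^2\le(\vartheta^2+C\varepsilon)d_i^2+C\pi_id_i.\tag{13}$$

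*Step 3. Descent over $n$ steps.* Taking $t=-s_{i+1}$ in (12) gives $p_i^Ts_{i+1}\ge-C\varepsilon d_i^2$. Applying this at the indices $i,\dots,i+n-1$ and using (11) yields

$$p_i^Ts_{i+j}\ge|p_i^Ts_{i+j}|-C\varepsilon d_i^2\qquad(1\le j\le n).$$

Together with (A2), this implies

$$\frac{q(c_i)-q(c_{i+n})}{2\rho}\ge\gamma^{-n}\|S_{i+n}^Tp_i\|_1-C\varepsilon d_i^2\ge\frac{\pi_id_i}C-C\varepsilon d_i^2.$$

Substitution into (13) gives

$$d_{i+n}^2\le(\vartheta^2+C\varepsilon)d_i^2+\frac{C_2}\rho\big(q(c_i)-q(c_{i+n})\big),$$

with a fixed $C_2=C_2(n,b,\gamma)$. Take $\rho/(L+K)$ so large that $\vartheta^2+C\varepsilon\le(1+\vartheta^2)/2$. Summing over $i=0,n,2n,\dots$ and using (11) proves $\sum d_i^2\le C\Delta/\rho$.

*Step 4. Short steps grow.* Let $W_i=\|S_i^Tp_i\|_1$, so that $\pi_id_i/(b\sqrt n)\le W_i\le\sqrt n\,\pi_id_i$. Taking $t=\pm\gamma w_i$ in (12) gives $p_i^Ts_{i+1}\ge\gamma|p_i^Tw_i|-Cd_i^2$. By (11),

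$$W_{i+1}\ge|p_i^Ts_{i+1}|+\gamma\|B_i^Tp_i\|_1-Cd_i^2\ge\gamma W_i-Cd_i^2.$$

Lemma 1(ii) applies with $\delta=(\gamma-1)/(b\sqrt n)$. It gives $\|\nabla q(c_i)\|\le C\rho d_i$ for $i\ge i_0$, and Step 3 completes the proof. ■
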